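# Distributional Learning of Formal Graph Systems of Unbounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formal graph system (FGS) languages with the finite context property are known to be learnable from positive data and membership queries when their degree is bounded by a constant. We remove the degree bound while keeping polynomial time update, and we bound the number of mind changes. For *narrow* systems, which cover all languages of the bounded-degree theorem for regular FGSs as well as some NP-complete languages, our learner is also consistent with the examples at every step. We prove that consistency cannot be achieved for all systems unless EE = NEE.

## 1 Introduction

Distributional learning infers a grammar from the way in which parts of the examples combine with their contexts. Clark and Eyraud [6] applied it to substitutable languages. Clark [5] and Yoshinaka [18] used membership queries to learn context-free grammars whose nonterminals are characterized by finitely many contexts, a condition called the finite context property (FCP). Kanazawa and Yoshinaka [9] later allowed richer descriptions of nonterminals. Yoshinaka's general account of the method [19] requires that objects be decomposable into contexts and substructures in polynomial time.

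Formal graph systems (FGSs), due to Uchida et al. [16], are logic programs over graphs. The regular ones are equivalent to hyperedge replacement grammars. Shoudai, Matsumoto and Suzuki [14] considered the class 1-FCP-$\mathcal{RFGSL}(d,w)$ of regular FGS languages of degree at most $d$ and treewidth at most $w$ with one context per predicate. They proved that, for constant $d$ and $w$, it is identifiable in the limit from positive data and membership queries with polynomial time update. Their recent paper with Uchida [15] allows repeated variables and needs no separate treewidth assumption, but it keeps the degree bound. The bound serves to list contexts, to list the substructures on which rules are tested, and to parse. Without it, an example can have exponentially many contexts and substructures, and parsing is NP-complete even for a fixed grammar [10].

In this paper we allow arbitrary degree, repeated variables, and $k$ contexts per predicate. For rules of bounded size we prove the following.

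1. The whole class is identifiable with polynomial time update. The number of mind changes and the size of the hypotheses are polynomial in the amount of data read before the target's contexts are extracted (Theorem 1).
2. The languages of narrow systems are identifiable with the same guarantees by a *consistent* learner, whose hypothesis always generates all examples seen (Theorem 1). This subclass contains 1-FCP-$\mathcal{RFGSL}(d,w)$ for all $d$ at once, the language of all series parallel graphs, and an NP-complete language.
3. Unless EE = NEE, no learner for the whole class with polynomial time update is consistent, or even reacts to a missed example within polynomially many steps (Theorem 2).

Polynomial time update alone is a weak requirement, here as in earlier work, because a learner can postpone its computations [12]. Consistency need not prevent this when hypotheses can be parsed efficiently [4]. The substance of our results therefore lies in the quantitative bounds and in achieving consistency where parsing is NP-hard. The learner in item 1 does postpone the examination of large examples, and item 3 shows that this is unavoidable.

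We take the naming of predicates by contexts and the deletion of refuted rules from [5,14,18], and the decomposition of graphs at separators from Lautemann [11]. Our replacement for parsing builds on Shapiro's oracle-guided search for an uncovered goal [13]. The lower bound adapts the sparse-set argument of Bellare and Goldwasser [1]. Wiehagen and Zeugmann [17] showed, for a different problem, that consistency can obstruct efficient learning.

## 2 Preliminaries

We fix finite alphabets $\Sigma,\Lambda$ and integers $k\ge1$, $s\ge2$, $b\ge0$. Polynomials may depend on these constants, but not on the target language. Graphs are directed and loopless, parallel edges are allowed, and isomorphic objects are identified. The learning algorithm works equally for undirected graphs.

**Definition 1 (Term graph).** A *term graph* $f$ of rank $r$ consists of

1. a graph whose edges are labeled in $\Lambda$,
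2. a list of $r$ distinct vertices, called *ports*, and labels in $\Sigma$ on the other, *inner*, vertices, and
3. *hyperedges* $h_1,\dots,h_\ell$, each a list of distinct vertices labeled with a variable. Hyperedges with the same variable have the same length.

It is *small* if the numbers of its ports, inner vertices, edges and hyperedges are each at most $s$.

There are finitely many small term graphs up to renaming of variables. A term graph without hyperedges is a *fragment*, and a labeled graph is a fragment of rank 0. The *size* $|t|$ of a fragment is one plus the number of its vertices and edges. The *weight* $\|f\|$ is the number of inner vertices and edges of $f$.

Fragments $t_1,\dots,t_\ell$ *fit* $f$ if $t_j$ has rank $|h_j|$ for all $j$, and $t_i=t_j$ whenever $h_i$ and $h_j$ have the same variable. In that case $f[t_1,\dots,t_\ell]$ is obtained by replacing each $h_j$ with a copy of $t_j$, whose ports are identified in order with the vertices of $h_j$. As usual in hyperedge replacement, edges are never merged. Thus

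$$\|f[t_1,\dots,t_\ell]\|=\|f\|+\|t_1\|+\dots+\|t_\ell\|. \tag{1}$$

An *$r$-context* $C$ is a term graph without ports that has exactly one hyperedge, of length $r$. We write $C\odot t$ for $C[t]$. The 0-context without vertices is denoted by $\square$, so $\square\odot g=g$.

**Definition 2 (Graph system).** A *system* $S$ consists of a finite set $\Pi$ of ranked predicates, an initial predicate $p$ of rank 0, and finitely many rules

$$q(f)\leftarrow q_1,\dots,q_\ell .$$

Here $f$ has the rank of $q$ and has hyperedges $h_1,\dots,h_\ell$, and $q_j$ has rank $|h_j|$. A rule with $\ell=0$ is a *fact*. The languages $L(q)$ are the least sets such that, for each rule, $f[t_1,\dots,t_\ell]\in L(q)$ whenever the fragments $t_j\in L(q_j)$ fit $f$. We put $L(S)=L(p)$. The system is *small* if its ranks are at most $s$ and its term graphs are small. It is *regular* if no rule repeats a variable.

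Regular systems are the regular FGSs of [14,16], with ports in place of pointer labels. Repeated variables are treated as in [15]. The initial predicate has rank 0, as in [15] and in the hypotheses of [14].

A fragment generated by a small system has treewidth less than $2s$. Indeed, its derivation tree is a tree decomposition whose bags are the vertex sets of the term graphs used.

**Lemma 1 ([3]).** *Isomorphism of fragments, or of contexts, of treewidth less than $2s$ is decidable in polynomial time.*

Bodlaender [3] proves this for simple unlabeled graphs of any fixed treewidth. To reduce to that case, subdivide each edge twice and record labels, directions and list positions as vertex colors $1,2,\dots$. Then attach $j+1$ new leaves to every vertex of color $j$.

Let $U$ be a set of vertices of a fragment $t$. A *bridge at $U$* is either an edge with both ends in $U$, or a connected component of $t-U$ together with all edges incident with it. Its *attachment set* consists of the vertices of $U$ incident with its edges.

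**Lemma 2.** *Given an $r$-context $C$ with $r\le s$ and a graph $g$, both of treewidth less than $2s$, all fragments $t$ with $C\odot t=g$ can be listed in polynomial time.*

*Proof.* Try each list $\sigma$ of $r$ distinct vertices of $g$ whose labels agree with those on the hyperedge of $C$. Regard the bridges of $g$ at $\sigma$ as fragments with ports $\sigma$, and do likewise for the bridges of $C$ at its hyperedge. A fragment of rank $r$ is determined by the multiset of bridges at its ports. The multiset for $C\odot t$ is the sum of those for $C$ and $t$. Hence $\sigma$ gives a solution exactly when the multiset for $C$ is contained in that for $g$, and the solution is their difference. It is computed by Lemma 1. □

**Definition 3 (Split).** Let $t$ be a fragment and $f$ a small term graph of the same rank with $\ell\ge1$ hyperedges. A *placement* maps the vertices and edges of $f$ injectively into $t$, preserving incidence, directions, labels and the list of ports. Let $B_1,\dots,B_m$ be the bridges at the image of the vertex set, other than the images of edges of $f$.

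A *split of $t$ along $f$* is a placement together with a vector $\alpha\in\{1,\dots,\ell\}^m$ that satisfies two conditions.

1. The attachment set of each $B_i$ lies in the image of $h_{\alpha_i}$.
2. The *pieces* $t_1,\dots,t_\ell$ fit $f$. Here $t_j$ has the image of $h_j$ as its ports and consists of the bridges $B_i$ with $\alpha_i=j$.

The split is *proper* if $\|t_j\|<\|t\|$ for all $j$.

A split gives $t=f[t_1,\dots,t_\ell]$. Conversely, every such equation comes from a split, because no edge joins inner vertices of different $t_j$.

Call a vector in $\{1,\dots,\ell\}^m$ *uniform* if its $i$-th entry depends only on the attachment set of $B_i$. Let $\delta$ be the least Hamming distance from $\alpha$ to a uniform vector. The *cost* of the split is the number of vectors in a Hamming ball of radius $\delta$. We have $m\le\|t\|$, and the cost is

$$\sum_{i=0}^{\delta}\binom mi(\ell-1)^i\;\le\;\min\{\ell^m,\ (1+m(\ell-1))^{\delta}\}. \tag{2}$$

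**Lemma 3.** *For a fragment $t$ of treewidth less than $2s$, all splits of cost at most $\beta$ can be listed in time polynomial in $|t|$ and $\beta$.*

*Proof.* There are constantly many choices of $f$, at most $|t|^{2s}$ placements of each, and at most $s^{2^{2s}}$ uniform vectors for each placement. Around each uniform vector, list the largest Hamming ball with at most $\beta$ elements. Test the two conditions of Definition 3, using Lemma 1. □

A *cut* of a graph $g$ is a split along a term graph with $r\le s$ vertices, no edges, and two hyperedges that have distinct variables and list all $r$ vertices in the same order. It gives $g=C\odot t$, where $C$ is the first piece with its vertex labels restored and $t$ is the second. Every equation $g=C\odot t$ with $t$ of rank at most $s$ comes from a cut.

**Definition 4 (Narrow system).** A small system is *reduced* if, for every predicate $q$ and every $t\in L(q)$, either $q(t)$ is a fact, or there are a rule $q(f)\leftarrow q_1,\dots,q_\ell$ and a proper split of $t$ along $f$ with pieces $t_j\in L(q_j)$. It is *$b$-narrow with constant $c$* if, in addition, this split can always be chosen of cost at most $c|t|^b$.

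Narrowness asks for one cheap split of each fragment. It does not limit the degree or the total number of splits.

**Lemma 4.** *Every small system can be made reduced by adding small rules, without changing any $L(q)$. Regularity is preserved.*

*Proof.* This is a form of chain rule elimination. Let $\iota$ be an injection from the port positions of $q'$ into those of $q$. Write $\iota f$ for $f$ with its ports moved by $\iota$ and with new isolated ports in the remaining positions. Whenever $\iota L(q')\subseteq L(q)$, add $q(\iota f)\leftarrow q_1,\dots,q_\ell$ for each original rule $q'(f)\leftarrow q_1,\dots,q_\ell$. Also add the fact $q(t)$ for each $t\in L(q)$ of weight 0. No language changes.

Let $t\in L(q)$ have positive weight. It suffices to show that $t=\iota t'$, where $\iota L(q')\subseteq L(q)$ and $t'$ is obtained from an original rule of $q'$ as a fact or by a proper split. We use induction on an original derivation of $t$. If its last step is a fact or is proper, take $q'=q$ and the identity map.

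Otherwise $t=f[t_1,\dots,t_\ell]$ with $\|t_j\|=\|t\|$ for some $j$. By (1), $f$ and all other pieces have weight 0, so the variable of $h_j$ is not repeated. The map $u\mapsto f[t_1,\dots,t_{j-1},u,t_{j+1},\dots,t_\ell]$ therefore has the form $\iota$ and sends $L(q_j)$ into $L(q)$. Apply the induction hypothesis to $t_j$ and compose the injections. □

## 3 Learning FGS of Unbounded Degree with the Finite Context Property

Let $L_*$ be a nonempty target language. A *presentation* is a sequence $g_1,g_2,\dots$ whose set of members is $L_*$. Put $D_n=\{g_1,\dots,g_n\}$ and $N_n=|g_1|+\dots+|g_n|$. After reading $g_n$, a deterministic learner asks membership queries about $L_*$ and outputs a hypothesis $H_n$.

The learner *identifies* a class if, on every presentation of every $L_*$ in the class, $H_n$ is eventually constant and generates $L_*$. It has *polynomial time update* if it computes $H_n$ in time polynomial in $N_n$. It is *consistent* if $D_n\subseteq L(H_n)$ for all $n$. A *mind change* is a step with $H_{n+1}\ne H_n$.

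A *description* $X$ of rank $r\le s$ is a nonempty set of at most $k$ $r$-contexts, possibly marked "connected". It denotes the set

$$[X]=\{t\mid t\text{ has rank }r\text{ and }C\odot t\in L_*\text{ for all }C\in X\},$$

restricted to connected fragments if $X$ is marked. The mark accommodates the convention of [14] that all term graphs are connected. Membership in $[X]$ is decided with at most $k$ queries. The unmarked description $X_0=\{\square\}$ denotes $L_*$.

**Definition 5 ($k$-FCP language classes).** A system generating $L_*$ has the *$k$-FCP* if every predicate $q$ has a description $X_q$ with $L(q)=[X_q]$. We always take $X_p=X_0$. The class $\mathcal{FCP}(k,s)$ consists of the nonempty languages of small systems with the $k$-FCP. The subclass $\mathcal{FCP}_b(k,s)$ is obtained by requiring that the system also be $b$-narrow with some constant.

**Proposition 1.** *If $L_*\in\mathcal{FCP}(k,s)$ consists of connected graphs of degree at most $d$, then $L_*\in\mathcal{FCP}_0(k,s)$, with constant $s^{2sd+1}$. In particular, 1-FCP-$\mathcal{RFGSL}(d,w)\subseteq\mathcal{FCP}_0(1,2w+2)$ for every $d$, apart from the empty language.*

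*Proof.* Make the system reduced by Lemma 4. Each $t\in L(q)$ is part of a connected graph $C\odot t$ of degree at most $d$. A placement in $t$ therefore has at most $2sd$ bridges with nonempty attachment set. Any other bridge is a component of $C\odot t$, so there is at most one. Now apply (2).

In the normal form of [14], predicates occurring in rule bodies have rank at most $w+1$. Term graphs have at most $2w+2$ vertices, one edge and two hyperedges. The context of a predicate gives a marked description, because the degree and treewidth bounds hold automatically for parts of graphs in $L_*$. □

**Example 1.** The two terminal series parallel (TTSP) graphs are generated from a single edge by a predicate $q$ of rank 2 with a series rule and a parallel rule. Their degree is unbounded, so the theorems of [14,15] do not apply to them.

Let $C$ consist of an edge from a new vertex into the first terminal and an edge from the second terminal to another new vertex. If the source or sink of a TTSP graph with more than one edge has degree one, deleting it leaves a TTSP graph. Hence $L(q)=[\{C\}]$.

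A series composition has a uniform split. In a parallel composition we can split off a single bridge, at cost at most $|t|$ by (2). So the language belongs to $\mathcal{FCP}_1(1,2)$, with constant 1.

We now construct the hypotheses. They are arranged in *levels*, and level $i$ is determined by $L_*$ and $g_1,\dots,g_i$.

- $Con_i$ is the set of contexts obtained from cuts of graphs $g\in D_i$ of cost at most $N_i|g|^b$. It contains $\square$.
- $F_i$ is the set of all descriptions formed from $Con_i$. These are the predicates of level $i$, and $X_0$ is the initial predicate.
- The *candidates* of level $i$ are all rules $X(f)\leftarrow X_1,\dots,X_\ell$ over $F_i$ with $f$ small and $\ell\ge0$, together with the facts $X_0(g)$ for $g\in D_i$.

A candidate is *valid* if $f[t_1,\dots,t_\ell]\in[X]$ for all $t_j\in[X_j]$ that fit $f$. Put

$$Sub_n(X)=\{t\in[X]\mid C\odot t\in D_n\text{ for some }C\in X\}.$$

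A candidate is *refuted at step $n$* if the condition for validity fails for some fitting tuple with $t_j\in Sub_n(X_j)$. For $n\ge i$, let $S(i,n)$ be the system of all candidates of level $i$ that are not refuted at step $n$, listed in an order independent of $n$.

**Lemma 5.**

1. *The candidates of level $i$ have total size polynomial in $N_i$, and $S(i,n)$ is computable in time polynomial in $N_n$.*
2. *A valid candidate is never refuted. For each invalid candidate there is a set of at most $s$ graphs of $L_*$ such that the candidate is refuted whenever $D_n$ contains this set.*
3. *The valid candidates of any level generate a subset of $L_*$.*

*Proof.* By Lemma 3, $Con_i$ is computable in time polynomial in $N_i$. There are at most $2(|Con_i|+1)^k$ descriptions and $O(|F_i|^{s+1})+i$ candidates. By Lemma 2, each $Sub_n(X)$ is computable in polynomial time. Each candidate is thus tested on polynomially many tuples, which proves 1.

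The first claim of 2 is immediate. If $t_1,\dots,t_\ell$ witness invalidity, choose $C_j\in X_j$ and take the graphs $C_j\odot t_j$.

For 3, induction on derivations gives $L(X)\subseteq[X]$ for every predicate $X$. □

It remains to decide when to move to the next level. Instead of parsing, Algorithm 1 decomposes each example from the top down, letting the oracle approve the pieces. When it gets stuck, it sets aside the description at which this happened and starts again. It has two modes.

- In the *eager* mode, every $g\in D_n$ is tested. The allowed splits of a fragment $t$ are those of cost at most $N_i|t|^b$.
- In the *lazy* mode, only the graphs $g\in D_n$ with $s^{|g|}\le N_n$ are tested. All splits are allowed.

**Algorithm 1.** Learn_$\mathcal{FCP}$

```
i := 1
for n = 1, 2, 3, ... do
    read g_n
    while Check(i, n) fails do i := i + 1
    output S(i, n)

Check(i, n):
    Live := F_i
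    for each tested graph g do
        while Descend(X_0, g) aborts and reports some X do
            if X = X_0 then fail
            remove X from Live
    pass

Descend(X, t):
    if S(i, n) has the fact X(t) then return
    find a rule X(f) <- X_1, ..., X_l of S(i, n) with all X_j in Live
        and an allowed proper split of t along f with pieces t_j in [X_j]
    if there is none then abort the whole descent and report X
    for j = 1, ..., l do Descend(X_j, t_j)
```

**Lemma 6.** *In either mode the following hold.*

1. *Check$(i,n)$ runs in time polynomial in $N_n$.*
2. *If it passes, then $S(i,n)$ generates every tested graph. It always passes when $i=n$.*
3. *Let $S_*$ be a reduced system for $L_*$ with the $k$-FCP, all of whose descriptions $X_q$ lie in $F_i$. In the eager mode, assume also that $S_*$ is $b$-narrow with constant at most $N_i$. Then Check$(i,n)$ passes for all $n\ge i$.*

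*Proof.* 1. Every descent finishes an example, removes a description, or ends the check. So there are at most $n+|F_i|$ descents.

In a descent from $g$, weights strictly decrease along each branch. By (1), the calls at any one depth have total weight at most $\|g\|$. A call that makes further calls has positive weight, so there are at most $\|g\|^2$ such calls and at most $1+s\|g\|^2$ calls in all.

Every fragment that occurs is a subgraph of $g$. Its allowed splits have cost at most $N_n^{b+1}$ in the eager mode, and at most $s^{|g|}\le N_n$ in the lazy mode. By Lemmas 1, 3 and 5, each call takes polynomial time.

2. A completed descent is a derivation in $S(i,n)$. If $i=n$, every example is a fact.

3. Replacing each predicate $q$ by $X_q$ turns the rules of $S_*$ into valid candidates, and these belong to $S(i,n)$. Every call Descend$(X,t)$ has $t\in[X]$.

Suppose that some $X_q$ is reported, and consider the first such report, made by a call Descend$(X_q,t)$. At that moment all descriptions of $S_*$ are live, and $t\in[X_q]=L(q)$. By Definition 4, either $X_q(t)$ is a fact, or a rule and an allowed proper split of the required kind exist. So this call makes no report, a contradiction. In particular $X_0=X_p$ is never reported. □

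To state the quantitative bounds, fix a reduced system $S_*$ for $L_*$ with the $k$-FCP, and delete its predicates with empty language. In the eager mode, take $S_*$ to be $b$-narrow. Choose any $t_q\in L(q)$ for each predicate $q$. The *seeds* are the at most $k|\Pi|$ graphs $C\odot t_q$ with $C\in X_q$. They belong to $L_*$.

Choose $c\ge1$ such that each seed $g=C\odot t_q$ has a cut into $C$ and $t_q$ of cost at most $c|g|^b$. In the eager mode, let $c$ also be a narrowness constant of $S_*$. Let $n_0$ be the first step at which $D_n$ contains the seeds and $N_n\ge c$, and put $M=N_{n_0}$.

**Theorem 1.** *Let $k\ge1$, $s\ge2$ and $b\ge0$ be constants. Algorithm 1 has polynomial time update in both modes, and the following hold.*

*(a) In the lazy mode it identifies $\mathcal{FCP}(k,s)$ from positive data and membership queries.*

*(b) In the eager mode it identifies $\mathcal{FCP}_b(k,s)$ and is consistent.*

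*(c) In both cases the number of mind changes and the size of every hypothesis are polynomial in $M$. In case (b) there is also a set $D_*\subseteq L_*$ of cardinality polynomial in $M$, determined by $L_*$ and $g_1,\dots,g_{n_0}$, such that $L(H_n)=L_*$ whenever $D_*\subseteq D_n$.*

*Proof.* By Lemma 6(2), the loop at step $n$ ends with $i\le n$. Lemmas 5(1) and 6(1) then give polynomial time update. Lemma 6(2) also gives consistency in the eager mode.

By the choice of $n_0$, every $X_q$ lies in $F_{n_0}$. By Lemma 6(3), the level never exceeds $n_0$. It never decreases, so it is eventually constant. By Lemma 5(2), the hypothesis is then eventually the system $S'$ of all valid candidates of the final level. Lemma 5(3) gives $L(S')\subseteq L_*$. Since $N_n\to\infty$, every $g\in L_*$ is tested at all sufficiently late steps in either mode. The check passes at those steps, so $g\in L(S')$. This proves (a) and (b).

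At most $n_0\le M$ levels are used, and the candidates of each have total size polynomial in $M$. Each mind change raises the level or permanently deletes a candidate of the current level. This proves the first part of (c).

For the second part, put into $D_*$ the graphs of Lemma 5(2) for every invalid candidate of every level $i\le n_0$. For each such level whose valid candidates do not generate all of $L_*$, add one graph that they miss. Any witnesses will do, in particular the smallest ones. If $D_*\subseteq D_n$, then $H_n$ consists of the valid candidates of some level $i\le n_0$. By consistency it generates $D_*$, so it misses no graph of $L_*$. □

**Corollary 1.** *For each $w$, one consistent learner identifies $\bigcup_{d}$ 1-FCP-$\mathcal{RFGSL}(d,w)$ with regular systems as hypotheses. Its update time is bounded by a polynomial independent of $d$.*

*Proof.* Apply Proposition 1 and Theorem 1(b) with $k=1$, $s=2w+2$ and $b=0$. Candidates with repeated variables can be omitted, since the proofs need only the rules of $S_*$ and the facts $X_0(g)$. □

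If each $t_q$ has at most $b$ bridges at its ports, then (2) shows that the condition on the seeds holds with $c=1$, whatever the degree. This is the case in Example 1. For connected graphs of degree at most $d$, the value $c=s^{2sd+1}$ suffices. If such a value is known in advance, using $\max(N_i,c)$ in place of $N_i$ in the cost bounds removes the condition $N_n\ge c$. In general, $c$ may be exponential in the size of the seeds.

## 4 Hardness of Consistent Learning without Narrowness

We first show that Theorem 1(b) covers an NP-complete language, and then that it cannot be extended to the whole class. Call a list of pairs of positive integers *divisible* if it can be partitioned into triples, each constant in the first coordinate or constant in the second. Its entries can always be renamed so that they do not exceed its length.

**Lemma 7.** *Deciding whether a list is divisible is NP-complete.*

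*Proof.* The problem is clearly in NP. Exact cover by 3-sets is NP-complete even when each element lies in at most three sets [7, problem SP2]. List the pair $(Z,z)$ for each set $Z$ and each $z\in Z$. If $z$ lies in $j$ sets, add $4-j$ pairs $(x,z)$, each with a new value $x$.

Exactly four pairs have second coordinate $z$, and at least one of them has a unique first coordinate. In any partition as required, three of the four must therefore form a triple. The fourth lies in the triple of some set $Z\ni z$. These sets form an exact cover. Conversely, removing the triples of an exact cover leaves three pairs for each $z$. □

In this section $|\Sigma|=1$ and all systems are regular. We write $q(v_1,\dots,v_r)\Leftarrow E$ for the rule whose term graph has ports $v_1,\dots,v_r$ and the edges and hyperedges listed in $E$. A letter applied to $(u,v)$ denotes an edge from $u$ to $v$. A predicate applied to a list of vertices denotes a hyperedge with that predicate. Bars separate alternatives, and $\varepsilon$ is the empty list.

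Let $\Theta\supseteq\{\mathtt a,\mathtt b,\mathtt c,\#\}$ be a finite alphabet, over which $e$ ranges. A *flower* is a fragment with one port $o$ that consists of zero or more directed cycles, called *petals*, which pass through $o$ and are otherwise disjoint. Read from $o$, each petal spells a word of length at least two over $\Theta$. Consider the rules

$$\begin{aligned}
\mathit{path}(u,v)&\Leftarrow e(u,v)\ \mid\ e(u,x)\,\mathit{path}(x,v),\\
\mathit{pre}(o)&\Leftarrow\varepsilon\ \mid\ \mathtt a(o,u_1)\,\mathtt a(o,u_2)\,\mathtt a(o,u_3)\,\mathit{pre}'(o,u_1,u_2,u_3),\\
\mathit{pre}'(o,u_1,u_2,u_3)&\Leftarrow\mathtt a(u_1,v_1)\,\mathtt a(u_2,v_2)\,\mathtt a(u_3,v_3)\,\mathit{pre}'(o,v_1,v_2,v_3)\\
&\quad\mid\ \#(u_1,v_1)\,\#(u_2,v_2)\,\#(u_3,v_3)\\
&\qquad\ \mathit{path}(v_1,o)\,\mathit{path}(v_2,o)\,\mathit{path}(v_3,o)\,\mathit{pre}(o).
\end{aligned}$$

Thus $\mathit{pre}$ generates the flowers whose words lie in $\mathtt a^+\#\Theta^+$ and in which each prefix $\mathtt a^u\#$ occurs a multiple of three times. Define $\mathit{suf}$ and $\mathit{suf}'$ in the same way, with $\mathtt b$ for $\mathtt a$ and with the two arguments of every edge and every $\mathit{path}$ hyperedge exchanged. Then $\mathit{suf}$ imposes the corresponding condition on suffixes $\#\mathtt b^v$.

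Given rules whose predicates have ranks between 1 and 4, we *tag* them as follows. For each predicate $q$, let the context $C_q$ consist of its hyperedge and one further vertex, from which an edge with a new label $(q,i)$ leads to the $i$-th vertex of the hyperedge. Add an initial predicate $p$ with the rules $p(C_q)\leftarrow q$. The new labels determine $q$ and the ports, so $C_q\odot t\in L(p)$ if and only if $t\in L(q)$. Hence the tagged system has the 1-FCP.

**Proposition 2.** *For a suitable alphabet $\Lambda$, the class $\mathcal{FCP}_0(1,5)$ contains an NP-complete language.*

*Proof.* Identify the predicates $\mathit{pre}$ and $\mathit{suf}$, and tag the rules. The system is small for $s=5$. Every rule other than a fact has an edge, so all splits are proper and derivations have linear size. Thus the language is in NP.

In a rule with several hyperedges, the three paths have attachment sets $\{v_i,o\}$, and all remaining bridges have attachment set $\{o\}$. So every derivation step is uniform, and the system is 0-narrow.

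Given a list, form the flower $\Phi$ with a petal $\mathtt a^u\#\mathtt b^v$ for each pair $(u,v)$. Then $C_{\mathit{pre}}\odot\Phi$ is generated exactly when the list is divisible. Now apply Lemma 7. □

Let $\mathrm{EE}=\bigcup_{\gamma}\mathrm{DTIME}(2^{\gamma2^n})$, and let NEE be its nondeterministic counterpart. Reading inputs as binary numbers, we see that $\mathrm{EE}\ne\mathrm{NEE}$ gives a set $A$ of positive integers for which "$\nu\in A$" is accepted nondeterministically, but is not decidable deterministically, in time $2^{O(\nu)}$. Let $\mathcal R\subseteq\mathcal{FCP}(1,5)$ be the subclass defined by regular systems.

**Lemma 8.** *For such a set $A$ there are an alphabet $\Lambda$, a language $L_\emptyset$, and distinct graphs $G_1,G_2,\dots$ outside $L_\emptyset$ with the following properties, where $L_Y=L_\emptyset\cup\{G_\nu\mid\nu\in Y\}$.*

1. *$G_\nu$ is computable in time $2^{O(\nu)}$, and $|G_\nu|\ge2^\nu$. Given a graph and a finite set $Y$, membership in $L_Y$ is decidable in polynomial time.*
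2. *$L_A\in\mathcal R$.*
3. *For every finite $Y$ and every $T\ge1$, some language in $\mathcal R$ contains $L_Y$ and agrees with it on all graphs of size at most $T$.*

*Proof.* The set $\{1^{2^\nu}\mid\nu\in A\}$ is in NP. By Lemma 7, we can compute in time $2^{O(\nu)}$ a list $I_\nu$ that is divisible exactly when $\nu\in A$. If its length is not a multiple of three, replace it by $(1,1),(2,2),(3,3)$. By adding copies of a pair with new coordinates and then renaming, we may assume that its length is $m_\nu=3\cdot2^{\gamma\nu}$ for a fixed integer $\gamma\ge1$, and that its entries are at most $m_\nu$.

*The words.* Take a deterministic polynomial time one-tape machine that accepts exactly the inputs $1^u01^v01^{m_\nu-1}01^j$ for which $(u,v)$ is the $j$-th pair of $I_\nu$. Let $y_{\nu,j}$ be its accepting computation on this input, written with alternate configurations reversed, over an alphabet $\Omega$ disjoint from $\{\mathtt a,\mathtt b,\mathtt c,\#\}$. Let $\Theta$ be the union of these two alphabets, and let $W$ be the set of all words

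$$z_{\nu,j}=\mathtt a^u\,\#\,\mathtt c^{\,m_\nu-1}\,y_{\nu,j}\,\#\,\mathtt b^v .$$

These words are pairwise distinct. Let $\Phi_\nu$ be the flower with petals $z_{\nu,1},\dots,z_{\nu,m_\nu}$.

A word lies outside $W$ exactly when one of the following holds:

- it is not in $\mathtt a^+\#\mathtt c^+\Omega^+\#\mathtt b^+$;
- its part over $\Omega$ is not an accepting computation;
- one of its three exponents differs from the length of the corresponding input block in the first configuration.

The first condition is regular, and the third is checked with one counter. The second is context-free, since the words that are not accepting computations of a given machine form a context-free language [8, Sect. 8.6]. Hence $\{x\in\Theta^+\mid ex\notin W\}$ is context-free for each $e$. A grammar for it in Chomsky normal form translates into small rules for predicates of rank 2 that generate paths. Let $\mathit{bad}_e$ correspond to its start symbol.

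*The rules.* Let $\mathit{petal}(o)$ abbreviate $e'(o,x)\,\mathit{path}(x,o)$, where $x$ is a new vertex and $e'$ ranges over $\Theta$. Keep $\mathit{pre}$ and $\mathit{suf}$ distinct, and add the following rules for $i=0,1$:

$$\begin{aligned}
\mathit{any}(o)&\Leftarrow\varepsilon\ \mid\ \mathit{petal}(o)\,\mathit{any}(o),\\
\mathit{eq}(o,u_1,u_2)&\Leftarrow e(u_1,v_1)\,e(u_2,v_2)\,\mathit{eq}(o,v_1,v_2)\ \mid\ e(u_1,o)\,e(u_2,o)\,\mathit{any}(o),\\
\mathit{cnt}_i(o,u)&\Leftarrow \mathtt c(u,v)\,\mathit{cnt}_i(o,v)\,\mathit{petal}(o)\ \mid\ e(u,v)\,\mathit{cnt}_i(o,v)\quad(e\ne\mathtt c),\\
\mathit{cnt}_0(o,u)&\Leftarrow\mathtt b(u,o),\\
\mathit{cnt}_1(o,u)&\Leftarrow\mathtt b(u,o)\,\mathit{petal}(o)\,\mathit{any}(o).
\end{aligned}$$

The predicate $\mathit{eq}$ generates two paths into $o$ that spell the same word, together with any flower. The predicate $\mathit{cnt}_i$ generates a path from $u$ to $o$ ending in $\mathtt b$, together with a flower. The number of petals equals the number of letters $\mathtt c$ on the path if $i=0$, and exceeds it if $i=1$.

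Finally, add a predicate $\mathit{top}$ with the empty flower as a fact and with the rules

$$\begin{aligned}
\mathit{top}(o)&\Leftarrow e(o,u)\,\mathit{bad}_e(u,o)\,\mathit{any}(o), &&\text{(T1)}\\
\mathit{top}(o)&\Leftarrow e(o,u_1)\,e(o,u_2)\,\mathit{eq}(o,u_1,u_2), &&\text{(T2)}\\
\mathit{top}(o)&\Leftarrow \mathit{path}(o,v)\,\mathtt c(v,u)\,\mathit{cnt}_0(o,u), &&\text{(T3)}\\
\mathit{top}(o)&\Leftarrow \mathtt a(o,u)\,\mathit{cnt}_1(o,u), &&\text{(T4)}\\
\mathit{top}(o)&\Leftarrow \mathit{pre}(o)\,\mathit{suf}(o). &&\text{(T5)}
\end{aligned}$$

All five generate only flowers. Consider a flower with $m\ge1$ petals. Rule (T1) generates it exactly when one of its words is outside $W$, and (T2) exactly when two of its words are equal. Suppose that all its words are in $W$. Then (T3) generates it exactly when some word has more than $m-1$ letters $\mathtt c$, and (T4) exactly when some word has fewer.

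A flower missed by all four rules therefore has $m$ distinct words of $W$, each with $m-1$ letters $\mathtt c$, and so equals some $\Phi_\nu$. Conversely, all four rules miss every $\Phi_\nu$. Rule (T5) generates $\Phi_\nu$ exactly when $I_\nu$ is divisible.

*Properties 1 and 2.* Tag the rules. Put $G_\nu=C_{\mathit{top}}\odot\Phi_\nu$, and let $L_\emptyset$ be the language generated without (T5). With (T5) the language is $L_A$. All rules are small for $s=5$, which proves 2.

The bounds on $G_\nu$ are immediate. Every predicate other than $p$ and $\mathit{top}$ has a language in P: one checks the shape of the fragment, and then compares words, counts, or parses a string. Likewise, a flower with $m_\nu$ petals can be compared with $\Phi_\nu$ in polynomial time. This proves 1.

*Property 3.* Start from the system for $L_\emptyset$. Add predicates $q_1,\dots,q_R$ of rank 1 or 2, each generating a single fragment, that build the flowers $\Phi_\nu$ with $\nu\in Y$ one edge at a time. Add $\mathit{top}(o)\Leftarrow q_j(o)$ whenever $q_j$ generates one of these flowers. The language is now $L_Y$, and it remains to supply contexts. We use four further edge labels $\ast_1,\ast_2,\mathtt d,\mathtt f$, independent of $Y$ and $T$.

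Let $J=T+R$, and add predicates $r_1,\dots,r_J$ such that $r_i$ generates the path $\mathtt d^i$. Let $C_j$ be a context like a tag, with edge labels $\ast_i$ and with a path $\mathtt d^{T+j}$ leaving its extra vertex. One small rule for $p$, using $q_j$ and $r_{T+j}$, adds $C_j\odot L(q_j)$ to the language. The length of the path determines $j$, so $L(q_j)=[\{C_j\}]$.

One more small rule for $p$, using $r_J$, adds the path $\mathtt f\mathtt d^J\mathtt f$. This is the only graph containing $\mathtt f$. Replacing its first $i$ edges labeled $\mathtt d$ by a hyperedge therefore gives a context that describes exactly $L(r_i)$.

The added graphs contain no old tags, so the old contexts remain correct. All added graphs have size greater than $T$. □

Call a learner *prompt* on a class if there is a polynomial $\pi$ with the following property. On every presentation of a language in the class, if $g_n\notin L(H_{n-1})$, then $H_m\ne H_{n-1}$ for some $m$ with $n\le m\le n+\pi(N_n)$. A consistent learner is prompt with $\pi=0$.

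**Theorem 2.** *If $\mathrm{EE}\ne\mathrm{NEE}$, then for some finite alphabets no prompt learner with polynomial time update identifies $\mathcal{FCP}(1,5)$ from positive data and membership queries. This holds already for regular systems, and for every representation of hypotheses.*

*Proof.* Take $A$ and the languages of Lemma 8, and suppose that such a learner identifies $\mathcal R$. With the oracle fixed to $L_A$, it is a function of the finite sequence read, and it identifies $L_A$ on every presentation. By the locking sequence lemma [2], there is a nonempty finite sequence $\sigma$ of members of $L_A$ after which it outputs a hypothesis $H$ with $L(H)=L_A$, and no continuation by members of $L_A$ changes this output. Choose $\nu_0$ larger than every $\mu$ such that $G_\mu$ occurs in $\sigma$ or is queried while $\sigma$ is processed.

We decide whether a given $\nu\ge\nu_0$ is in $A$. Let $N$ be the total size of $\sigma$ and $G_\nu$, and let $\tau$ be $\sigma$ followed by $1+\pi(N)$ copies of $G_\nu$. On every target in $\mathcal R$ containing these graphs, the time spent on $\tau$ and the size of each query are at most some $T=2^{O(\nu)}$. Thus $G_\mu$ can be queried only if $\mu\le\lambda\nu$, for a fixed integer $\lambda\ge1$.

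Run the learner on $\tau$ with oracle $L_Y$, for every $Y\subseteq\{1,\dots,\lambda\nu\}$ that contains $\nu$ and agrees with $A$ below $\nu_0$. By Lemma 8(3), each run coincides with a run on an initial segment of a presentation of a language in $\mathcal R$. So the time bound and promptness apply to it. By the choice of $\nu_0$, each run outputs $H$ after $\sigma$. Accept $\nu$ if some run keeps $H$ until the end of $\tau$.

If $\nu\in A$, then the choice $Y=A\cap\{1,\dots,\lambda\nu\}$ reproduces the run with oracle $L_A$. Since $G_\nu\in L_A$, this run keeps $H$. If $\nu\notin A$, then $G_\nu\notin L(H)$, and promptness forces every run to abandon $H$.

There are at most $2^{\lambda\nu}$ runs, and by Lemma 8(1) each is simulated in time $2^{O(\nu)}$. Hence $A$ is decidable deterministically in time $2^{O(\nu)}$, a contradiction. □

In the system for $L_A$, every application of a rule other than (T5) is a fact or a uniform proper split. So one rule outside Definition 4 suffices for the lower bound.

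Some complexity assumption is needed in Theorem 2. By the count in Lemma 6, the existence of a derivation by proper splits is an NP question. If P = NP, this test can replace Check, giving a consistent learner for the whole class.

## 5 Conclusions

We have shown that distributional learning of FGS languages with the finite context property needs no degree bound. Substructures are obtained by subtracting multisets of bridges, and parsing is replaced by a descent guided by membership queries. The resulting learner is consistent for narrow systems, even when the target language is NP-complete. For the whole class, identification with polynomial time update remains possible, but a superpolynomial delay is necessary unless EE = NEE.

Two questions remain open. One is whether the bounds of Theorem 1(c) can be freed from the constant $c$. The other is whether similar results hold for the finite kernel property.
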